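# Period-Five Cycles and Arbitrary Transients: Limits of Self-Bootstrap EPR at Weak Circulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The landscape $U=-D\log p$ of a diffusion with stationary density $p$ can be sought by self-bootstrapping: project the drift onto gradient fields under the current density, and use the Gibbs density of the result as the next weight. Zhao, Liu, Lin and Li proved that this entropy production rate (EPR) iteration has one fixed point and converges locally when its linearization is a contraction. We establish limits on how far that result extends. For every $\varepsilon>0$ we construct a smooth system on the unit ball of $\mathbb R^5$ whose linearized update has energy norm below $\varepsilon$, but whose exact iteration has a cycle of period five. No shorter cycle exists when this norm is below one. For every drift in dimension $d\ge3$ whose curl is nonzero almost everywhere, we show that the iterates can follow any finite sequence of positive continuous densities, to any accuracy in Rényi divergence of order below two. At order two this is impossible. Finally, for such drifts, an initial density with a single zero can be arbitrarily close to $p$ in total variation and still produce iterates converging to a Dirac mass.

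## 1. Introduction

A non-equilibrium landscape records how a noisy driven system distributes its probability among competing states. For the reflected diffusion
$$
dX_t=F(X_t)\,dt+\sqrt{2D}\,dB_t,\qquad X_t\in\overline\Omega\subset\mathbb R^d,
$$
with stationary density $p$, the landscape is $U=-D\log p$. EPR-Net [1] characterizes $U$ as the minimizer of $\int p\,|F+\nabla V|^2$. Since the weight is unknown, EPR-NF [2] replaces it by the current model:
$$
W_{k+1}=\mathcal S(W_k):=\arg\min_V\int_\Omega q_{W_k}|F+\nabla V|^2,
\qquad q_W=\frac{e^{-W/D}}{\int_\Omega e^{-W/D}}. \tag{1}
$$

Zhao et al. [2] show that $p$ is the only fixed density, that one step suffices under detailed balance, and that weak circulation gives geometric convergence in a $C^{2,\alpha}$ neighborhood of $U$. These facts suggest two improvements. A sufficiently contracting linearization might force global convergence. Alternatively, the initial error might only need to be small in a statistical distance, which is the kind of error a generative model controls. To our knowledge, neither question has been settled. Recent work studies stationarity and convergence of stop-gradient training [3] and slow worst-case rates for drifting flows [4].

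We approach both questions by reading (1) as an electrical problem. The weight is a conductivity, the drift is an electromotive field, and the resulting voltage sets the next conductivity. The closest earlier work in this direction concerns one conductivity equation at a time. Marino and Spagnolo [5] approximate anisotropic media by isotropic ones. Camar-Eddine and Seppecher [6] identify the limits of isotropic energies in dimension $d\ge3$. Briane, Milton and Treibergs [7] study which gradient fields some conductivity realizes. Besides [5], we use Nash's spirals [8] and the change of variables for conductivities described in [9]. Our gluing argument is analogous to the local-to-global positivity criterion for polynomial modules in [10].

Our main contributions are:

- We construct smooth five-dimensional systems with a cycle of period five and an arbitrarily small linearization in the energy norm. Five is the least possible period, in any dimension, when that norm is below one.
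- For $d\ge3$ and any drift with curl nonzero almost everywhere, we show that any finite sequence of positive continuous densities is approximately an orbit. The range of Rényi orders for which this holds is sharp.
- For $d\ge3$, we construct orbits that collapse to any prescribed point where the curl is nonzero. Their initial densities are continuous and vanish only at that point.

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 discuss their scope. The proofs are in Appendix A.

## 2. Mathematical Setup and the EPR Iteration

### 2.1. The population update

We retain the setting of [2] throughout.

**Assumption 1.** The domain $\Omega$ is bounded, connected and $C^{2,\alpha}$, and $F\in C^{1,\alpha}(\overline\Omega)$. The stationary density $p$ is unique, belongs to $C^{2,\alpha}(\overline\Omega)$, and is strictly positive.

The current velocity $v=F+\nabla U$ satisfies $\operatorname{div}(pv)=0$ and $v\cdot n=0$. Potentials are taken modulo constants. Let
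$$
\mathcal X=\{h\in C^{2,\alpha}(\overline\Omega):\partial_nh=0\}/\mathbb R,
$$
and call the potentials in $U+\mathcal X$ *admissible*. If $W=U+h$ and $\mathcal S(W)=U+g$, then
$$
\int_\Omega p\,e^{-h/D}(\nabla g+v)\cdot\nabla\psi=0
\qquad\text{for all }\psi\in H^1(\Omega). \tag{2}
$$
We write $q_k=q_{W_k}$, $\operatorname{osc}h=\sup h-\inf h$, and $\operatorname{curl}F=(\partial_iF_j-\partial_jF_i)_{i,j}$.

### 2.2. The strength of the circulation

Let $\mathcal A=-p^{-1}\operatorname{div}(p\nabla\,\cdot)$ with Neumann conditions. The derivative of $\mathcal S$ at $U$ is $\mathcal Bh=-D^{-1}\mathcal A^{-1}(v\cdot\nabla h)$. Theorem 4 of [2] assumes $b=\|\mathcal B\|_{\mathcal X\to\mathcal X}<1$. The energy norm of $\mathcal B$ is
$$
\rho=\sup\Big\{\frac1D\int p\,h\,v\cdot\nabla\psi:\ \int p|\nabla h|^2=\int p|\nabla\psi|^2=1\Big\}. \tag{3}
$$

The operator $\mathcal B$ is compact on $\mathcal X$, and its eigenvalues have modulus at most $\rho$. For any $\rho'>\rho$, the equivalent norm $\sum_{k\ge0}(\rho')^{-k}\|\mathcal B^kh\|_{\mathcal X}$ therefore gives $b\le\rho'$. The local convergence proof in [2] applies in that norm, so $\rho$ bounds the local convergence rate.

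## 3. Theoretical Analysis

### 3.1. Cycles at arbitrarily small energy norm

**Theorem 2.** For every $\varepsilon>0$ and $D>0$, there is a smooth drift on the closed unit ball of $\mathbb R^5$ that satisfies Assumption 1, has $\rho<\varepsilon$, and admits five distinct smooth admissible potentials with
$$
\mathcal S(W_k)=W_{k+1},\qquad k\in\mathbb Z/5\mathbb Z.
$$

Thus no positive threshold for $\rho$, or for the local rate, guarantees global convergence. The period is optimal.

**Proposition 3.** In any dimension, $\mathcal S$ has no cycle of period two or three. If $\rho<1$ or $b<1$, it has no cycle of period four.

To prove Theorem 2, we prescribe the five errors $W_k-U$, use them as coordinates, and solve for the system. For anisotropic diffusion this is a linear problem with a positivity constraint. We solve it exactly and show that the cycle survives the passage to isotropic diffusion.

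### 3.2. Arbitrary transients for a fixed drift

For $\gamma>1$, let $R_\gamma(\pi\|q)=(\gamma-1)^{-1}\log\int\pi^\gamma q^{1-\gamma}$ be the Rényi divergence.

**Theorem 4.** Let $d\ge3$ and $\operatorname{curl}F\ne0$ almost everywhere. Let $\pi_0,\dots,\pi_N$ be positive continuous probability densities on $\overline\Omega$, and let $\delta>0$ and $1<\gamma<2$. There is an admissible $W_0$ whose orbit satisfies
$$
q_k<(1+\delta)\pi_k\ \text{ on }\overline\Omega,
\qquad R_\gamma(\pi_k\|q_k)<\delta,
\qquad 0\le k\le N. \tag{4}
$$

Condition (4) also controls total variation and both Kullback–Leibler divergences. An orbit can therefore stay statistically close to $p$ for any prescribed number of steps and then leave. It can equally stay close to a wrong density.

The curl hypothesis holds for every real-analytic drift whose curl is not identically zero. It is unchanged when $v$ is multiplied by a small nonzero constant, so the theorem covers arbitrarily small $b$.

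**Proposition 5.** Let $d\ge3$, let $W=U+h$ be continuous, and write $\mathcal S(W)=U+g$.

(a) With $R=R_2(p\|q_W)$,
$$
\int p|\nabla g|\le\|v\|_\infty\sqrt{e^R(e^R-1)}.
$$
Consequently, Theorem 4 fails for $\gamma=2$ whenever $\pi_0=p\ne\pi_1$ and $\delta$ is small.

(b) There is $C=C(\Omega,p)$ such that
$$
\operatorname{osc}g\le C\|v\|_\infty\big(e^{\operatorname{osc}h/D}-1\big).
$$
The iteration converges uniformly whenever $\operatorname{osc}(W_0-U)<D\log\big(D/(C\|v\|_\infty)\big)$.

For small currents, the $C^{2,\alpha}$ neighborhood in [2] can thus be enlarged to a uniform ball. In contrast, the update is not even continuous at $p$ in Rényi divergence of order below two.

### 3.3. Collapse from a density with one zero

**Theorem 6.** Let $d\ge3$, $\delta>0$, and let $x_*\in\Omega$ satisfy $\operatorname{curl}F(x_*)\ne0$. There are bounded probability densities $q_0,q_1,\dots$, continuous and positive on $\overline\Omega\setminus\{x_*\}$, such that:

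1. $q_0\in C(\overline\Omega)$, $q_0(x_*)=0$, and $q_0\le(1+\delta)p$.
2. The potential $-D\log q_{k+1}$ is the unique minimizer, modulo constants, of $\int q_k|F+\nabla V|^2$ over $H^1_{\rm loc}(\Omega\setminus\{x_*\})$. The minimum equals the infimum over $H^1(\Omega)$.
3. The measures $q_k\,dx$ converge weakly to the Dirac mass at $x_*$.

## 4. Discussion

The results concern the exact, undamped EPR iteration. They make no claim about the Hamilton–Jacobi–Bellman penalty or the flow architecture in [2]. The constructions use fine spatial structure, which a restricted model class may exclude.

In Theorem 2 the stationary density depends on $\varepsilon$, and we do not claim that the cycle attracts nearby orbits. The small quantity is $\rho$, and hence $b$ in an equivalent norm; we do not bound $b$ in the standard Hölder norm. Theorems 4 and 6 do allow arbitrarily small $b$ in that norm, but the first has a finite horizon and the second has a non-admissible initial potential. Whether every admissible orbit eventually converges under that stronger smallness condition remains open.

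## 5. Conclusion

A unique fixed point and an arbitrarily fast local rate do not make self-bootstrap EPR globally convergent, and the shortest cycle compatible with $\rho<1$ has period five. In dimension $d\ge3$, any drift with curl nonzero almost everywhere admits arbitrary finite transients. A stability theory must therefore control the weights more strongly than total variation or relative entropy does.

## Appendix A. Theoretical Derivations and Proofs

Dividing the drift and all potentials by $D$, we assume $D=1$.

### A.1. Elliptic and homogenization facts

Let $a$ be symmetric and measurable with $\lambda I\le a\le\Lambda I$, and let $G,K$ be bounded vector fields. Consider
$$
\int\big(a(G+\nabla V)+K\big)\cdot\nabla\psi=0\qquad(\psi\in H^1). \tag{5}
$$
For $K=0$, denote the solution by $T(a,G)$. We use four standard facts.

**(E1) Regularity** [11]. The solution is bounded in $C^{0,\mu_0}(\overline\Omega)/\mathbb R$. The exponent depends only on $\Omega,\lambda,\Lambda$, and the bound also on $\|G\|_\infty,\|K\|_\infty$. For continuous $a$, problem (5) is well posed in $W^{1,s}/\mathbb R$ for data in $L^s$, $1<s<\infty$. Schauder estimates apply to Hölder data.

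**(E2) Stampacchia's estimate** [12]. Let $s>d\ge3$, let $s'$ be the conjugate exponent, and let $O$ be a bounded connected Lipschitz domain. If $u\in H^1(O)$ and every truncation $\psi=(u-c)_\pm$ satisfies $\|\nabla\psi\|_2^2\le L\|\nabla\psi\|_{s'}$, then $\operatorname{osc}_Ou\le CL$. The constant depends only on $d,s,|O|$ and the Sobolev–Poincaré constant.

**(H1) H-convergence** [13, 14]. Under fixed ellipticity bounds, H-convergence is metrizable, compact and local, and is implied by $L^1$ convergence. It is preserved under multiplication by continuous scalars that converge uniformly to a positive limit. If $a_n\to a$ in this sense and $u_n\rightharpoonup u$ in $H^1$, then
$$
\int\nabla u\cdot a\nabla u\le\liminf\int\nabla u_n\cdot a_n\nabla u_n.
$$
For fixed $G$ and uniformly convergent $K_n$, the div–curl lemma shows that the solutions of (5) converge weakly to the solution of the limit problem. By (E1), they converge uniformly.

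**(H2) Isotropic approximation** [5]. Every $a$ as above is an H-limit of scalar coefficients with positive bounds depending only on $d,\lambda,\Lambda$. By mollification, these coefficients may be taken smooth.

In particular, $\mathcal S$ is continuous on $C(\overline\Omega)/\mathbb R$ and preserves admissibility.

### A.2. Construction of the five-cycle

Fix $\varepsilon>0$. Indices $k$ lie in $\mathbb Z/5\mathbb Z$, $P$ is the shift $Pe_k=e_{k+1}$, and $\mathbb B$ is the unit ball of $\mathbb R^5$.

For a conductivity $\sigma$ and a current $J$, define $g=S_{\sigma,J}(h)$ by
$$
\int e^{-h}(\sigma\nabla g+J)\cdot\nabla\psi=0\qquad(\psi\in H^1). \tag{6}
$$
Equation (2) is the case $\sigma=pI$, $J=pv$.

**The linear problem.** Consider triples $Z=(\sigma,A,j)$, where $\sigma$ is symmetric, $A$ is antisymmetric and $j$ is a vector. We seek fields satisfying
$$
\operatorname{div}A=j,\qquad \operatorname{div}j=0,\qquad
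(\operatorname{div}\sigma)_{k+1}=\sigma_{k,k+1}+j_k, \tag{7}
$$
where divergences are taken row by row. These equations give
$$
\operatorname{div}\big(e^{-x_k}(\sigma e_{k+1}+j)\big)=0,
$$
which is the interior equation for the cycle $h_k=x_k$. The bound on $\rho$ will follow from positive definiteness of the Hermitian matrix $\varepsilon\sigma+iA$.

The homogeneous algebraic version of (7) is
$$
A\xi=tj,\qquad \xi\cdot j=0,\qquad
(\sigma\xi)_{k+1}=t(\sigma_{k,k+1}+j_k). \tag{8}
$$
A *symbol* is a homogeneous polynomial triple $Z(\xi,t)$ satisfying (8) identically. For any smooth function $w$, the field $Z(\nabla,1)w$ then solves (7).

Put $M=\sigma P+A$, with columns $M_k=\sigma e_{k+1}+Ae_k$. The map $(\sigma,A)\mapsto M$ is bijective. Indeed, $M=0$ implies $\sigma P=-P^{-1}\sigma$, so $\sigma=\sigma P^5=-\sigma$, and both spaces have dimension $25$. For $t\ne0$, system (8) is equivalent to
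$$
j=A\xi/t,\qquad(\xi-te_k)\cdot M_k=0\quad\text{for all }k. \tag{9}
$$

**Lemma 7.**

(a) For each $\xi\in\mathbb R^5$, some symbol has $\varepsilon\sigma+iA\succ0$ at $(\xi,1)$.

(b) For each $\xi\ne0$, some symbol satisfies, at $(\xi,0)$,
$$
A=0,\qquad \sigma|_{\xi^\perp}\succ0,\qquad
\kappa:=\sum_k\xi_{k+1}(\sigma_{k,k+1}+j_k)>0.
$$

*Proof.* Suppose a linear system with homogeneous polynomial rows has constant rank near a point. This is then its generic rank, and Cramer's rule extends every solution at that point to a homogeneous polynomial solution.

Off the five lines $\xi=te_k$, the solution space of (8) has dimension $20$. For $t\ne0$ this follows from (9). For $t=0$, the components $\sigma,A,j$ contribute $10+6+4$. Off these lines it therefore suffices to find one triple at the given point.

For (a), first let $\xi\notin\{e_0,\dots,e_4\}$, and suppose there is no positive definite solution. By separation, some nonzero functional
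$$
\ell(\sigma,A)=\sum_kc_k(\xi-e_k)\cdot M_k
$$
is nonnegative whenever $\varepsilon\sigma+iA\succeq0$. Taking $A=0$ and $\sigma=uu^T$ with $u\perp\xi$ gives $\sum c_ku_ku_{k+1}\le0$ on $\xi^\perp$. This quadratic form thus has at most one positive eigenvalue.

If $c_kc_{k+2}\ne0$, its restriction to $\operatorname{span}(e_k,\dots,e_{k+3})$ is nondegenerate and vanishes on $\operatorname{span}(e_k,e_{k+2})$. The restriction then has signature $(2,2)$, which is impossible. After a cyclic shift, we therefore have $c_0\ne0$ and $c_2=c_3=c_4=0$.

Now $\sigma_{00}$ does not occur in $\ell$. Since $\ell$ is represented by a positive semidefinite Hermitian matrix, none of the entries $\sigma_{i0},A_{i0}$ can occur. The coefficients of $\sigma_{10}$, $\sigma_{20}$, $A_{10}$ and $A_{i0}$ for $i=2,3,4$ are, respectively,
$$
c_0(\xi_0-1),\qquad c_1\xi_0,\qquad c_0\xi_1-c_1\xi_0,\qquad c_0\xi_i.
$$
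Their vanishing forces $\xi=e_0$, a contradiction.

By cyclic symmetry, it remains to treat $\xi=e_0$. Add the equations $M_0=0$. By (9), the enlarged system has a solution space of constant dimension $16$ near $(e_0,1)$. At that point take
$$
\sigma_{00}=\sigma_{04}=\sigma_{34}=1,\qquad
\sigma_{11}=-\sigma_{02}=A_{01}=\varepsilon^2/2,\qquad
\sigma_{22}=\sigma_{33}=\sigma_{44}=R,
$$
with all other independent entries zero and $j=Ae_0$. This satisfies $M_0=0$ and (9). The block of $\varepsilon\sigma+iA$ with indices $0,1$ has positive diagonal and determinant $\varepsilon^4/4$. The whole matrix is positive definite for large $R$.

For (b), start with $A=0$, $j=0$, and $\sigma$ the projection onto $\xi^\perp$. If $P^T\xi$ is not parallel to $\xi$, replace $j$ by a large multiple of the component of $P^T\xi$ in $\xi^\perp$. Otherwise $\xi$ is a multiple of $(1,1,1,1,1)$. The form $\sum u_ku_{k+1}$ takes both signs on $\xi^\perp$, at $u_k=\cos(2\pi k/5)$ and $u_k=\cos(4\pi k/5)$. Adding a large multiple of the appropriate $uu^T$ to $\sigma$ makes $\kappa$ positive. ∎

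**Lemma 8.** There are smooth fields $\sigma^*,A^*$ and nonconstant smooth functions $h_k^*$ on $\overline{\mathbb B}$ such that $\varepsilon\sigma^*+iA^*\succ0$ everywhere, $A^*n=0$ on $\partial\mathbb B$, and $J^*=\operatorname{div}A^*$ is tangent to $\partial\mathbb B$. Moreover,
$$
S_{\sigma^*,J^*}(h_k^*)=h_{k+1}^*,
$$
and $(h_0^*,\dots,h_4^*)$ is a coordinate system on $\mathbb B$.

*Proof.* **Gluing the symbols.** Let $\phi(z)=1-|z|^2$. Call a smooth triple on $\overline{\mathbb B}$ *tangential* if $\sigma z=Az=0$ and $j\cdot z=0$ on $\partial\mathbb B$. These quantities are then divisible by $\phi$; write $\sigma z=\phi u$.

Let $\Theta$ fix $z^\perp$ and multiply $z$ by $\phi^{-1/2}$. For a tangential triple, $\Theta(\varepsilon\sigma+iA)\Theta$ extends continuously to $\overline{\mathbb B}$. On the boundary it is block diagonal, with blocks
$$
(\varepsilon\sigma+iA)|_{z^\perp}\qquad\text{and}\qquad\varepsilon\,z\cdot u.
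$$
Call the triple *positive* wherever this matrix is positive definite. Positivity is open in $z$, and on compact sets it is stable under $C^1$-small tangential perturbations.

For every symbol, $z\mapsto Z(-2z,\phi(z))$ is tangential, and (8) gives $z\cdot u=\kappa/4$. By Lemma 7, each point of $\overline{\mathbb B}$ has a neighborhood where one such triple is positive. Shrink it so that some linear form in $(-2z,\phi)$ is positive there, and take a finite subcover. Multiplying by powers of these linear forms gives symbols $Z^{(i)}$ of a common degree $l$. With a subordinate partition of unity,
$$
Z_\infty=\sum_i\chi_i(z)\,Z^{(i)}(-2z,\phi)
$$
is tangential and positive on $\overline{\mathbb B}$.

**Exact solutions.** For $m>l$ and $\beta>-1$, define
$$
Z_\beta=\phi^{-\beta}\sum_iZ^{(i)}(m^{-1}\nabla_z,1)\big(\chi_i\phi^{\beta+l}\big).
$$
This triple is smooth on $\overline{\mathbb B}$, and $\phi^\beta Z_\beta$ solves (7) in the variable $x=mz$. On the boundary, only terms in which all $l$ derivatives lower the power of $\phi$ survive. Hence
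$$
Z_\beta=c_\beta Z_\infty\ \text{ on }\partial\mathbb B,
\qquad c_\beta=m^{-l}(\beta+1)\cdots(\beta+l)>0.
$$
In particular, $Z_\beta$ is tangential.

For multi-indices $|a|\le l$, the product rule gives
$$
\phi^{l-m}m^{-|a|}\partial^a(\chi_i\phi^m)=\chi_i(-2z)^a\phi^{l-|a|}+O(1/m)
\quad\text{in }C^1(\overline{\mathbb B}).
$$
Thus $Z_{m-l}\to Z_\infty$ in $C^1$, and $Z_{m-l}$ is positive everywhere for large $m$.

Next, multiply the last equation of (7) for $\phi^\beta Z_\beta$ by $z_{k+1}$ and sum. Using $z\cdot\operatorname{div}\sigma=\operatorname{div}(\sigma z)-\operatorname{tr}\sigma$, we obtain, for the components of $Z_\beta$,
$$
-2(\beta+1)\,z\cdot u+\phi\operatorname{div}u-\operatorname{tr}\sigma
=m\sum_kz_{k+1}(\sigma_{k,k+1}+j_k).
$$
For $\beta=-1/2$, its boundary value is
$$
z\cdot u=c_{-1/2}\big(2m\,z\cdot u_\infty-\operatorname{tr}\sigma_\infty\big).
$$
This is positive for large $m$, so $Z_{-1/2}$ is positive near $\partial\mathbb B$.

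Fix a large half-integer $m$, and then a large $R$. The smooth tangential triple
$$
Z=(\sigma,A,j)=Z_{-1/2}+R\,\phi^{m-l+1/2}Z_{m-l}
$$
is positive on $\overline{\mathbb B}$, and $\phi^{-1/2}Z$ solves (7).

**Removing the boundary degeneracy.** Substitute $z=\lambda y$ with $\lambda=2/(1+|y|^2)$. This is a diffeomorphism of the open ball, and
$$
\sqrt\phi=\frac{1-|y|^2}{1+|y|^2},\qquad
\frac{\partial z}{\partial y}=\lambda\Theta^{-1},\qquad
\Theta=I+\frac{zz^T}{\lambda\sqrt\phi}.
$$
The Piola transformation from $x=mz$ to $y$ carries $\phi^{-1/2}Z$ and the functions $x_k$ to
$$
\sigma^*=(m\lambda)^3\Theta\sigma\Theta,\quad
A^*=(m\lambda)^3\Theta A\Theta,\quad
J^*=(m\lambda)^4\Theta j,\quad
h_k^*=m\lambda y_k.
$$
These fields are smooth in $y$ on $\overline{\mathbb B}$, because $\sqrt\phi$ is smooth in $y$ and $\phi$ divides $\sigma z$, $Az$ and $j\cdot z$. Positivity of $Z$ gives $\varepsilon\sigma^*+iA^*\succ0$ up to the boundary.

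The transformation preserves the divergence equations, including $J^*=\operatorname{div}A^*$. The boundary block structure gives $A^*n=0$. Finally, $J^*$ and $\sigma^*\nabla h_{k+1}^*=(m\lambda)^4\Theta\sigma e_{k+1}$ have normal components $O(\sqrt\phi)$. Integration by parts yields (6). ∎

*Proof of Theorem 2.* We must replace $\sigma^*$ by a scalar coefficient while retaining an exact cycle.

**A surjective linearization.** We use only conductivities between $\sigma^*/2$ and $2\sigma^*$, their scalar approximations from (H2), and potentials with $\operatorname{osc}(h_k-h_k^*)\le1$. Let $\mu_0$ be an exponent from (E1) valid for all these problems. Fix $0<\mu<\mu_0$, and let $Y$ be the closure of the smooth functions in $C^{0,\mu}(\overline{\mathbb B})/\mathbb R$. Choose $s$ with $1-5/s>\mu$, so that $W^{1,s}/\mathbb R$ embeds compactly and densely in $Y$.

Perturb $(\sigma^*,A^*)$ in a smooth compactly supported direction $(\dot\sigma,\dot A)$, keeping $J=\operatorname{div}A$. After integration by parts, the variation $\dot g_k$ of $S_{\sigma,J}(h_k^*)$ solves
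$$
\int e^{-h_k^*}(\sigma^*\nabla\dot g_k+E_k)\cdot\nabla\psi=0,
\qquad E_k=\dot\sigma\nabla h_{k+1}^*+\dot A\nabla h_k^*.
$$
The $h_k^*$ are coordinates and $(\sigma,A)\mapsto M$ is bijective. Hence $E_0,\dots,E_4$ can be any five smooth compactly supported fields. Such fields are dense in $L^s$, so the resulting tuples $(\dot g_k)$ are dense in $Y^5$.

For a finite family of these directions, let $(\sigma_\tau,A_\tau,J_\tau)$, $\tau\in\mathbb R^N$, be the corresponding affine perturbation. Set
$$
G(h,\tau)=\big(S_{\sigma_\tau,J_\tau}(h_{k-1})\big)_k,
\qquad \mathcal F(h,\tau)=h-G(h,\tau).
$$
By the $W^{1,s}$ theory, $G$ is differentiable at $(h^*,0)$ with compact derivative. Thus $\partial_h\mathcal F$ has closed range of finite codimension. By the density just proved, we can choose the finite family so that $L=\mathcal F'(h^*,0)$ is onto. Let $L^+$ be a bounded right inverse. Restrict $\tau$ to a small closed cube on which $\sigma^*/2\le\sigma_\tau\le2\sigma^*$ and $\varepsilon\sigma_\tau+iA_\tau\succ0$.

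**Isotropic approximation with parameters.** We claim that there are smooth scalars $a_{n,\tau}$, with uniform positive bounds and continuous in $\tau$ in $L^1$, such that
$$
\tau_n\to\tau\quad\Longrightarrow\quad a_{n,\tau_n}I\xrightarrow{H}\sigma_\tau. \tag{10}
$$

Triangulate the cube with mesh $1/n$, vertices $\tau^i$ and hat functions $\theta_i$. By (H2), choose a scalar $a^i$ within H-distance $1/n$ of $\sigma_{\tau^i}$. Cut $\mathbb B$ into consecutive parallel slabs of widths $2\theta_i(\tau)$, and use $a^i$ on the $i$th slab. This coefficient is continuous in $\tau$ in $L^1$, and at most $N+1$ slabs are nonempty. Along any subsequence on which their endpoints converge, locality gives (10).

For fixed $n$, the family is compact in $L^1$. One sufficiently fine mollification therefore changes every member by H-distance at most $1/n$. This proves the claim.

**Persistence of the cycle.** Define $G_n,\mathcal F_n$ with $a_{n,\tau}I$ in place of $\sigma_\tau$. Bounded subsets of $Y$ are precompact in the uniform norm. Hence (10), (H1) and the $C^{0,\mu_0}$ bound imply $G_n\to G$ in $Y^5$, uniformly near $(h^*,0)$.

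Choose $r>0$ so small that
$$
\|\mathcal F((h^*,0)+L^+y)-y\|\le r/2\qquad(\|y\|\le r),
$$
and so that all potentials occurring here are nonconstant and lie in the neighborhood above. For large $n$, the continuous map
$$
y\longmapsto y-\mathcal F_n((h^*,0)+L^+y)
$$
preserves the closed ball of radius $r$ in $Y^5$. It equals
$$
G_n((h^*,0)+L^+y)-h^*-G'(h^*,0)L^+y,
$$
so it is compact. Schauder's fixed point theorem gives a zero $(h^n,\tau_n)$ of $\mathcal F_n$.

Put $a_n=a_{n,\tau_n}$ and
$$
p_n=\frac{a_n}{\int a_n},\qquad F_n=\frac{\nabla a_n+J_{\tau_n}}{a_n}.
$$
The current $F_np_n-\nabla p_n$ is divergence free and tangential, so $p_n$ is the stationary density. By (2), the potentials $-\log p_n+h_k^n$ form an exact cycle. Bootstrapping regularity around the cycle shows that they are smooth and admissible. The $h_k^n$ are nonconstant and the fixed point is unique [2], so the period is exactly five.

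**The energy norm.** Testing $\varepsilon\sigma_\tau+iA_\tau\succeq0$ on complex vectors gives
$$
|u\cdot A_\tau w|\le\varepsilon(u\cdot\sigma_\tau u)^{1/2}(w\cdot\sigma_\tau w)^{1/2}
$$
for real $u,w$. Since $A_\tau n=0$, it follows that
$$
\Big|\int fJ_\tau\cdot\nabla\psi\Big|
=\Big|\int\nabla\psi\cdot A_\tau\nabla f\Big|\le\varepsilon \tag{11}
$$
whenever $f$ and $\psi$ have $\sigma_\tau$-energy at most one.

The number $\rho_n$ for $F_n$ is the supremum of $\int fJ_{\tau_n}\cdot\nabla\psi$ over functions of unit $a_n$-energy. Take mean-zero near-maximizers. Along a subsequence they converge weakly in $H^1$ and strongly in $L^2$, while $\tau_n\to\tau$. The bilinear expression converges, and (H1) bounds the limiting energies by one. Thus (11) gives $\limsup\rho_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.3. Exclusion of shorter cycles

*Proof of Proposition 3.* Let $U+h_k$ be a cycle of length $n\in\{2,3,4\}$. Its members are admissible by regularity, and (2) gives
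$$
\mathcal Ah_{k+1}+(v+\nabla h_{k+1})\cdot\nabla h_k=0. \tag{12}
$$
Put $\hat h_j=\sum_ke^{2\pi ijk/n}h_k$ and $u=e^{-\hat h_0/n}$. Summing (12) and using Parseval's identity, we obtain
$$
(\mathcal A+v\cdot\nabla)u=\frac u{n^2}\sum_{j=1}^{n-1}\cos(2\pi j/n)\,|\nabla\hat h_j|^2.
$$
The left side has $p$-mean zero, and every cosine is nonpositive. Both sides therefore vanish. Testing with $pu$ shows that $\hat h_0$ is constant. So is every $\hat h_j$ whose cosine is negative.

For $n=2,3$, all $h_k$ are constant. For $n=4$, we obtain $h_{k+2}=-h_k$ modulo constants. Subtracting equations $k$ and $k+2$ in (12) gives $h_{k+1}=\mathcal Bh_k$. Hence $\mathcal B^2h_0=-h_0$, which forces $h_0$ to be constant if $\rho<1$ or $b<1$. ∎

### A.4. Prescribing one update

**Lemma 9.** Let $d\ge3$. Let $O$ be $\Omega$ or a ball with closure in $\Omega$, and suppose $\operatorname{curl}F\ne0$ almost everywhere in $O$. Let $W$ be continuous and $f$ Lipschitz on $\overline\Omega$, with
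$$
\int_{\Omega\setminus O}e^{-W}(F+\nabla f)\cdot\nabla\psi=0\qquad(\psi\in H^1(\Omega)). \tag{13}
$$
For all $\delta>0$ and $0<\vartheta<1$, there is $0\le h\in C_c^\infty(O)$ such that
$$
\int(e^{\vartheta h}-1)<\delta,\qquad
\operatorname{osc}\big(\mathcal S(W+h)-f\big)<\delta.
$$

Condition (13) is empty when $O=\Omega$.

*Proof.* **Changing the drift by spirals.** Regard $F$ as a one-form and put $\omega=dF$. Given a unit vector $\nu$, vectors $u_1,u_2\perp\nu$, and $\chi\in C_c^\infty(O)$, set
$$
X(x)=N^{-1/2}\chi(x)\big(u_1\cos(N\nu\cdot x)+u_2\sin(N\nu\cdot x)\big),
\qquad\Phi=\mathrm{id}+X.
$$
The map $\Phi$ preserves each hyperplane normal to $\nu$ and is $C^1$-close to the identity along it. It is therefore a diffeomorphism for large $N$.

With $\zeta=\int_0^1F(x+tX)\cdot X\,dt$, the homotopy formula reads
$$
\Phi^*F-d\zeta=F+\int_0^1\omega_{x+tX}\big(X,(I+t\nabla X)\,\cdot\,\big)\,dt.
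$$
As $N\to\infty$, we have $\Phi\to\mathrm{id}$ and $\zeta\to0$ uniformly. The right side converges uniformly to
$$
F+\tfrac12\chi^2\,\omega(u_1,u_2)\,\nu.
$$

At a point where $\omega\ne0$, its restriction to $\nu^\perp$ is nonzero exactly when $\nu\wedge\omega\ne0$. Because $d\ge3$, this holds for a dense set of directions. The vectors $\frac12\omega(u_1,u_2)\nu$ are thus dense in $\mathbb R^d$ at that point.

Fix $s>d$, and approximate $-(F+\nabla f)$ in $L^s(O)$ by a bounded continuous field. Near almost every point, one of the fields $\frac12\omega(u_1,u_2)\nu$ approximates it uniformly. Vitali's theorem supplies finitely many disjoint balls of this kind that cover all but an arbitrarily small measure of $O$. Apply the spiral in each ball, with $0\le\chi\le1$ close to its indicator.

We obtain diffeomorphisms $\Phi_n$, equal to the identity outside compact subsets of $O$, and functions $\zeta_n\in C_c^1(O)$. They satisfy $\Phi_n\to\mathrm{id}$ and $\zeta_n\to0$ uniformly, and
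$$
G_n:=\Phi_n^*F-\nabla\zeta_n\longrightarrow-\nabla f\quad\text{in }L^s(O).
$$

**Transferring the change to the weight.** Let $w=e^{-W}$. For $\eta>0$, let $a_\eta$ equal $\eta$ on $O$ and $w$ elsewhere. By (13), $u=T(a_\eta,G_n)-f$ satisfies
$$
\int_\Omega a_\eta\nabla u\cdot\nabla\psi=-\eta\int_O(G_n+\nabla f)\cdot\nabla\psi.
$$
Test with truncations and discard the nonnegative exterior energy. Then (E2) gives
$$
\operatorname{osc}_Ou\le C\|G_n+\nabla f\|_{L^s(O)},
$$
with $C$ independent of $\eta$. Truncating at $\sup_Ou$ and $\inf_Ou$ shows that $\operatorname{osc}_\Omega u=\operatorname{osc}_Ou$.

Define
$$
\sigma_\eta=\frac{a_\eta\,\nabla\Phi_n(\nabla\Phi_n)^T}{\det\nabla\Phi_n}\circ\Phi_n^{-1}.
$$
Changing variables gives $T(\sigma_\eta,F)\circ\Phi_n=T(a_\eta,G_n)-\zeta_n$. We can therefore fix $n$ so that $\operatorname{osc}(T(\sigma_\eta,F)-f)<\delta$ for every $\eta$.

On $O$ we have $\sigma_\eta=\eta\sigma_1$. By (H2), $\sigma_1|_O$ is an H-limit of smooth scalars bounded by some $\Lambda$. Fix $\eta=\min w/\Lambda$. By (H1), there is a scalar $a$, smooth and positive on $\overline O$ and equal to $w$ elsewhere, such that
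$$
a\le w,\qquad\operatorname{osc}(T(a,F)-f)<\delta.
$$

**Realizing the weight by thin walls.** For $0<\theta<1$, consider the periodic coefficient equal to $1$ on $\mathbb Z^d+[0,1-\theta]^d$ and to $t\in(0,1]$ on the remaining walls. By cubic symmetry, its homogenized coefficient is a scalar $\Gamma_\theta(t)$. The cell formula shows that $\Gamma_\theta$ is continuous and strictly increasing, with $\Gamma_\theta(1)=1$. A test function whose whole increment lies across one wall gives $\Gamma_\theta(t)\le t/\theta$.

Set $t(x)=\Gamma_\theta^{-1}(a/w)\ge\theta a/w$ on $O$. Let $h_i=-\log t(x)$ on the walls of the pattern scaled by $1/i$ inside $O$, and let $h_i=0$ elsewhere. Locally periodic homogenization [13] gives $we^{-h_i}\xrightarrow{H}a$. The walls have volume fraction at most $d\theta$, so
$$
\limsup_i\int(e^{\vartheta h_i}-1)\le d\,|O|\,\theta^{1-\vartheta}\max_{\overline O}(w/a)^\vartheta.
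$$
Choose $\theta$ small and then $i$ large. Finally, approximate $h_i$ boundedly and almost everywhere by nonnegative functions in $C_c^\infty(O)$, and apply (H1). ∎

*Proof of Theorem 4.* Let $\mathcal O_k\subset C(\overline\Omega)/\mathbb R$ be the open set of potentials satisfying (4) for $\pi_k$. If $h\ge0$ and $\int(e^{(\gamma-1)h}-1)$ is small, then $c=\int\pi_ke^{-h}$ is close to one. For $q=\pi_ke^{-h}/c$ we have
$$
q\le\pi_k/c,\qquad\int\pi_k^\gamma q^{1-\gamma}\le\int\pi_ke^{(\gamma-1)h}.
$$
Thus $-\log\pi_k+h\in\mathcal O_k$. Lemma 9 with $O=\Omega$ shows that $\mathcal S(\mathcal O_k)$ is dense. By continuity and backward induction, $\bigcap_{k=0}^N\mathcal S^{-k}(\mathcal O_k)$ is open and nonempty.

It contains an admissible potential, because $\mathcal X$ is dense in $C(\overline\Omega)/\mathbb R$. Indeed, for smooth $f$, take fields $G\in C_c^\infty(\Omega)$ tending to $-\nabla f$ in $L^s$. Then $T(1,G)\in\mathcal X$ tends uniformly to $f$ by (E2). ∎

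*Proof of Proposition 5.* (a) Write $q=q_W$. Equation (2) and $\int pv\cdot\nabla g=0$ give
$$
\int q|\nabla g|^2=\int(p-q)\,v\cdot\nabla g.
$$
Since $\int(p-q)^2/q=e^R-1$, Cauchy–Schwarz bounds this by $\|v\|_\infty^2(e^R-1)$. A second application, with $\int p^2/q=e^R$, proves the estimate.

If (4) held with $\gamma=2$, $\pi_0=p$ and $\delta\to0$, then $\log(q_1/p)$ would tend to zero in $L^1$ modulo constants. Since also $q_1\to\pi_1$ in measure, we would have $\pi_1=p$.

(b) Normalize $\max h=0$, so that $1\le e^{-h}\le e^{\operatorname{osc}h}$. Rewrite (2) as
$$
\int pe^{-h}\nabla g\cdot\nabla\psi=-\int p(e^{-h}-1)\,v\cdot\nabla\psi
$$
and apply (E2). Convergence follows by induction from $e^x-1\le xe^x$. ∎

### A.5. Delayed concentration and collapse

**Lemma 10.** Let $d\ge3$, let $W_k$ be an admissible orbit, and let $x\in\Omega$ satisfy $\operatorname{curl}F(x)\ne0$. Fix $N\ge1$ and $\delta>0$. For every sufficiently small ball $O$ centered at $x$, there is $0\le h\in C_c^\infty(O)$ such that the orbit $\widetilde W_k$ of $W_0+h$ satisfies, with suitable additive constants,
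$$
|\widetilde W_k-W_k|<\delta\ \text{ off }O,\qquad
\widetilde W_k>W_k-\delta\ \text{ on }\overline\Omega\qquad(k<N),
$$
and $\int_Oq_{\widetilde W_N}>1-\delta$.

*Proof.* Let $W_k^r$ be the orbit of $W_0$ for the iteration on $\Omega_r=\Omega\setminus\overline{B(x,r)}$. We first show by induction that $\operatorname{osc}_{\Omega_r}(W_k^r-W_k)\to0$ as $r\to0$.

By scaling from an annulus, each $\psi\in H^1(\Omega_r)$ has an extension $\tilde\psi$ to $\Omega$ whose gradient is bounded by that of $\psi$ in $L^2$ and $L^{s'}$, uniformly in $r$. In particular, the constant in (E2) is uniform.

Put $w=e^{-W_k}$ and $w_r=e^{-W_k^r}$, with constants chosen so that $w_r-w\to0$ uniformly. The field $E=F+\nabla W_{k+1}$ is bounded, and
$$
\int_{\Omega_r}w_r\nabla(W_{k+1}^r-W_{k+1})\cdot\nabla\psi
=\int_{\Omega_r}(w-w_r)E\cdot\nabla\psi+\int_{B(x,r)}wE\cdot\nabla\tilde\psi.
$$
The right side is $o(1)\|\nabla\psi\|_{s'}$, so (E2) completes the induction.

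Take $O=B(x,r)$ so small that the curl does not vanish there and $|W_k^r-W_k|\le\delta/2$ for $k\le N$. By Schauder regularity, the $W_k^r$ are Lipschitz. Extend them to Lipschitz functions $f_k$ on $\overline\Omega$, with $f_0=W_0$ and $|f_k-W_k|\le\delta/2$ for $k<N$. Choose $f_N$ so negative inside $O$ that $\int_Oq_{f_N}>1-\delta$.

Set $h_N=0$ and work backward. Suppose the orbit started from $f_{k+1}+h_{k+1}$ meets the requirements at times $k+1,\dots,N$. By continuity, so does every sufficiently close orbit. Condition (13) holds for $W=f_k$ and $f=f_{k+1}+h_{k+1}$, because $h_{k+1}$ is supported in $O$. Lemma 9 therefore gives $0\le h_k\in C_c^\infty(O)$ for which $\mathcal S(f_k+h_k)$ is sufficiently close. The potential $f_k+h_k$ meets the requirements at time $k$ automatically. Take $h=h_0$. ∎

*Proof of Theorem 6.* Start from $W_0^{(0)}=U$. We construct admissible orbits $W_k^{(N)}$ using a decreasing summable sequence $\delta_N$ and the balls $B_N=B(x_*,\delta_N)$.

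At stage $N$, apply Lemma 10 to the previous orbit, with horizon $N$, tolerance $\delta_N$ and $O\subset B_N$. Then add to the initial potential a smooth bump with values in $[0,1]$, supported in $O$ and equal to one near $x_*$; here we center $O$ at $x_*$. By (H1), the strict inequalities of the lemma persist if the support is small enough. Hence, for $k<N$,
$$
|W_k^{(N)}-W_k^{(N-1)}|<\delta_N\ \text{ off }B_N,\qquad
W_k^{(N)}>W_k^{(N-1)}-\delta_N\ \text{ on }\overline\Omega, \tag{14}
$$
and $\int_{B_N}q_N^{(N)}>1-\delta_N$.

The densities $q_k^{(N-1)}$ are bounded and are known before $\delta_N$ is chosen. We may therefore take $\delta_N$ so small that (14) implies
$$
\|q_k^{(N)}-q_k^{(N-1)}\|_1\le2^{-N}\qquad(k<N).
$$

For fixed $k$, (14) gives a locally uniform limit $W_k$ on $\overline\Omega\setminus\{x_*\}$ and a lower bound independent of $N$. Thus $q_k^{(N)}$ converges boundedly almost everywhere to $q_k=q_{W_k}$. Moreover,
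$$
\int_{B_k}q_k\ge1-\delta_k-2^{-k},
$$
which proves assertion 3.

The initial potential is $U+h$, where $h\ge0$ is supported in $B_1$ and smooth away from $x_*$. The bumps force $h\to\infty$ at $x_*$. For small $\delta_1$, this proves assertion 1.

For every $V\in H^1(\Omega)$,
$$
\int q_k^{(N)}|F+\nabla W_{k+1}^{(N)}|^2\le\int q_k^{(N)}|F+\nabla V|^2.
$$
Taking $V=0$ gives $H^1$ bounds away from $x_*$. Lower semicontinuity and dominated convergence then give the same inequality for $q_k$ and $W_{k+1}$.

Any $V\in H^1_{\rm loc}(\Omega\setminus\{x_*\})$ of finite loss can be approximated in weighted energy by functions in $H^1(\Omega)$. First truncate it, and then cut it off in a ball of radius $r$ around $x_*$. The gradient of the cutoff costs $O(r^{d-2})$, since $q_k$ is bounded. Hence $W_{k+1}$ is a minimizer in the stated class, and the two infima agree. Strict convexity in the gradient gives uniqueness. ∎

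## References

[1] Y. Zhao, W. Zhang, T. Li, EPR-Net: constructing a non-equilibrium potential landscape via a variational force projection formulation, Natl. Sci. Rev. 11 (7), nwae052, 2024.

[2] Y. Zhao, Z. Liu, J. Lin, T. Li, EPR-NF: Simulation-free learning of non-equilibrium energy landscapes with self-bootstrapping normalizing flows, arXiv:2611.35996, 2026.

[3] M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath, How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning, arXiv:2609.16222, 2026.

[4] A. Stéphanovitch, E. Aamari, Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration, arXiv:2609.15193, 2026.

[5] A. Marino, S. Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$, Ann. Scuola Norm. Sup. Pisa (3) 23 (4), 657–673, 1969.

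[6] M. Camar-Eddine, P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, Math. Models Methods Appl. Sci. 12, 1153–1176, 2002.

[7] M. Briane, G. W. Milton, A. Treibergs, Which electric fields are realizable in conducting materials?, ESAIM Math. Model. Numer. Anal. 48, 307–323, 2014.

[8] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60, 383–396, 1954.

[9] R. V. Kohn, M. Vogelius, Identification of an unknown conductivity by means of measurements at the boundary, SIAM–AMS Proc. 14, 113–123, 1984.

[10] M. Einsiedler, R. Mouat, S. Tuncel, When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?, Monatsh. Math. 140, 267–283, 2003.

[11] G. M. Lieberman, Oblique Derivative Problems for Elliptic Equations, World Scientific, 2013.

[12] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, Ann. Inst. Fourier 15, 189–257, 1965.

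[13] G. Allaire, Shape Optimization by the Homogenization Method, Springer, 2002.

[14] L. Tartar, The General Theory of Homogenization, Springer, 2009.
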